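# On the limits of non-convex nested Benders decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that non-convex nested Benders decomposition (NC-NBD) need not terminate under the assumptions of its convergence theorem, and we determine how far it can be repaired. We consider multistage mixed-integer nonlinear programs with complete recourse and ask for exactly feasible ε-optimal solutions. Two oracle models are studied: an arithmetic model for polynomial data and a deterministic black-box model for mixed-integer convex data. In both, finite termination can be guaranteed if and only if every run of stages linked by two or more continuous state variables may be solved as a whole. We then turn to lower bounds. For a quadratically constrained problem with T stages, two state variables and continuous value functions, we prove that a gap of 1/2 requires a number of quasi-concave cuts that is doubly exponential in T. A similar bound holds for the number of inequalities describing piecewise polynomial cuts of degree below $2^{(T-1)/5}$. For quadratic stages of bounded size, doubly exponential growth is the worst case, while singly exponentially many quasi-concave cuts suffice with one state variable.

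**Keywords** Nested Benders decomposition · Mixed-integer nonlinear programming (MINLP) · Finite termination · Complexity lower bounds · Galois theory

**Mathematics Subject Classification** 90C26 · 90C11 · 49M27 · 90C60

## 1 Introduction

We establish limits on solving multistage non-convex mixed-integer nonlinear programs (MINLPs) by decomposition. They concern both tasks of such a method: finding a good feasible solution and proving a matching lower bound.

Nested Benders decomposition [7] replaces the value functions of a multistage problem by underestimators built from cuts. Linear cuts suffice for linear programs, and also for mixed-integer linear programs (MILPs) with binary states [23]. For more general problems, several families of nonlinear cuts have been developed. They include reverse-norm and augmented Lagrangian cuts [1], generalized conjugacy cuts [22] and ReLU cuts [4,8].

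Füllner and Rebennack [12] proposed *non-convex nested Benders decomposition* (NC-NBD) for general MINLPs. Its inner loop solves a MILP relaxation using Lagrangian cuts projected from a binary expansion of the states, a construction analyzed further in [13]. Its outer loop inserts these cuts into the true stage problems, solves them in order, and then refines the relaxation. Theorem 4.8 of [12] states that this yields an ε-optimal solution after finitely many steps. Notably, the instance is only required to have Lipschitz costs, continuous constraints and complete recourse.

We show that this statement fails, because the upper bounds need not converge. It is known that convergent upper bounds are difficult to obtain in spatial branch-and-bound [11,15], and that polynomial systems may have only irrational solutions [6]. Neither fact settles the question for NC-NBD. Complete recourse provides feasible solutions, and the exact stage oracle may return irrational ones. The obstruction we identify comes from the decomposition itself.

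Concerning lower bounds, Zhang and Sun [22] analyze regularized problems with $d$ state variables. For fixed $d$ and fixed Lipschitz constants, their iteration bounds are polynomial in the horizon $T$, and their worst-case examples require order $(T/\varepsilon)^d$ iterations of their algorithm. Leclère [16] obtains polynomial bounds under random sampling, again for cuts with bounded Lipschitz constants. NC-NBD is designed to do without Lipschitz value functions. We determine the worst-case price of this generality for quadratic problems, however the cuts are selected.

Our contributions are the following.

(1) We give a two-stage instance with one state variable on which NC-NBD, run with rational relaxations and initial approximation zero, never finds an ε-optimal solution for $\varepsilon<1/\sqrt2$ (Proposition 3.1).

(2) In two oracle models, we show that with two continuous state variables no decomposition method always terminates with an ε-optimal solution. This holds even if it may solve any $T-1$ consecutive stages jointly (Theorems 3.5 and 3.6).

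(3) For one continuous state variable, we give an outer loop that does terminate, under a finiteness condition satisfied by polynomial and by mixed-integer convex data. In both models, this yields an exact characterization of the admissible decompositions (Theorem 4.3).

(4) For quadratic problems with stages of bounded size, we show that the worst-case number of quasi-concave cuts needed for a gap of 1/2 is $2^{2^{\Theta(T)}}$. Two state variables suffice for this, whereas with one the number is $2^{O(T)}$ (Theorems 5.3 and 5.4).

Several of our tools are borrowed. Galois groups were used to rule out exact algorithms in [2,3]. Resisting oracles go back to [19], and propagation along acyclic constraint networks to [10]. The doubly exponential sensitivity caused by repeated squaring is classical, see [6] and its references. Midpoint arguments for mixed-integer formulations appear in [17].

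Section 2 introduces the problem and the oracle models. Section 3 contains the non-termination results and Sect. 4 the matching convergence results. Section 5 treats the number of cuts, and Sect. 6 concludes.

## 2 Problem formulation

As in [12], we study problems

$$
(\boldsymbol P)\qquad v:=\min\Big\{\sum_{t=1}^T f_t(x_t,y_t)\ :\ (z_t,x_t,y_t)\in M_t,\ \ z_t=x_{t-1},\ \ t=1,\dots,T\Big\}.
$$

Here $x_t$ is the state, $y_t$ collects the local variables, $z_t$ is a copy of the incoming state, and $x_0=0$. The set $M_t\subseteq X_{t-1}\times X_t\times Y_t$ is defined by finitely many equations and weak inequalities. The sets $X_t$ and $Y_t$ are bounded mixed-integer boxes, with $X_0=\{0\}$. We write $d_t$ for the number of *continuous* components of $x_t$. All instances satisfy the two assumptions that [12] imposes on the problem.

**(A1).** The costs are Lipschitz continuous and the constraint functions are continuous.

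**(A2)** (Complete recourse). For each $t$ and each $z\in X_{t-1}$, there is some $(z,x,y)\in M_t$.

The other assumptions in [12] concern the algorithm. They require an exact regularization of the MILPs **(A3)**, uniformly bounded slopes of the projected cuts **(A4)**, and an oracle that solves stage MINLPs globally **(A5)**.

By introducing epigraph variables, we may take all $f_t$ to be affine. We define

$$
(\mathcal T_tW)(z):=\inf\{f_t(x,y)+W(x):(z,x,y)\in M_t\},
$$

so that the value functions are $Q_{T+1}\equiv0$ and $Q_t=\mathcal T_tQ_{t+1}$. An *ε-optimal solution* is an exactly feasible solution of cost at most $v+\varepsilon$, as in the outer loop of NC-NBD.

A *block* is a set $I$ of consecutive stages. Its feasible set $M_I$ is given by the constraints $(z_t,x_t,y_t)\in M_t$ for $t\in I$, and $z_t=x_{t-1}$ whenever $t-1,t\in I$. A *block system* $\mathcal I$ lists the blocks that a method may solve jointly. It contains the empty block and all single stages, and it is closed under taking sub-blocks.

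**Definition 2.1** (Arithmetic method) A *polynomial instance* has polynomial data with rational coefficients. An *arithmetic $\mathcal I$-method* receives such an instance explicitly. Starting from rational numbers, it computes exactly with $+,-,\times,/$ and comparisons.

It may also call the following oracle. The method chooses $I\in\mathcal I$ and adds to $M_I$ any finite number of bounded continuous or integer variables and linear constraints, together with a linear objective. The coefficients are numbers computed earlier. The oracle reports infeasibility or returns the lexicographically smallest optimal solution.

For $I=\emptyset$, this includes solving arbitrary MILPs, such as relaxations of the entire problem. NC-NBD with rational parameters, rational relaxations, the 1-norm and this tie-breaking is an arithmetic method using single stages only. Some tie-breaking rule must be fixed, since otherwise a query with zero objective could happen to reveal the solution. Our positive results hold for every rule.

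**Definition 2.2** (Black-box method) In a *mixed-integer convex instance*, each nonlinear constraint bounds a convex 1-Lipschitz function $\gamma$, defined on a box, from above by an affine function. A *black-box $\mathcal I$-method* knows all data except the functions $\gamma$. It is deterministic and has unlimited computing power. It may ask for

- a minimizer of any lower semicontinuous function with values in $\mathbb R\cup\{+\infty\}$ over a set $M_I$, $I\in\mathcal I$, or over the epigraph of one $\gamma$ intersected with a box (if no point has finite value, this is reported);
- the value and a subgradient of one $\gamma$ at a point.

The method has to succeed for all correct answers to its queries.

In the second model, cuts and penalty terms may have any lower semicontinuous shape.

## 3 Non-termination results

### 3.1 The outer loop of NC-NBD

In outer iteration $\ell$, NC-NBD holds cut approximations $\mathfrak Q_t^\ell$. Each is the maximum of an initial approximation and of cuts that underestimate the value function $\widehat Q_t^{j}$ of some MILP relaxation $j\le\ell$ [12, Lemma 3.7]. A feasible solution is obtained by minimizing $f_t+\mathfrak Q^\ell_{t+1}$ over the true constraints of stage $t$, for $t=1,\dots,T$ in turn.

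Consider the following instance, in which $x$ is chosen at stage 1 and $y$ at stage 2:

$$
(\boldsymbol P^0)\qquad \min\{-x+y\ :\ 2x^2\le1+y,\ \ x\in[0,1],\ \ y\in\{0,1\}\}.
$$

It satisfies **(A1)** and **(A2)**, and $v=-1/\sqrt2$.

**Proposition 3.1** *Apply NC-NBD to $(\boldsymbol P^0)$ with $\mathfrak Q_2^0\equiv0$ and with MILP relaxations having rational data. For all choices of parameters and of optimal subproblem solutions, every outer loop solution has cost at least $0$. Hence, NC-NBD does not terminate for $\varepsilon<1/\sqrt2$.*

*Proof* The set $\{x:\widehat Q^j_2(x)=0\}$ is a projection of a bounded rational mixed-integer linear set. It is therefore a finite union of closed intervals with rational endpoints. As it contains $[0,1/\sqrt2]$, it contains $[0,r]$ for some $r>1/\sqrt2$. Choose one such $r$ for all $j\le\ell$.

Then $\mathfrak Q_2^\ell=0$ on $[0,r]$, so every minimizer of $-x+\mathfrak Q_2^\ell(x)$ satisfies $x\ge r$. This forces $y=1$, and the cost is $1-x\ge0$. The lower bounds never exceed $v$. □

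**Remark 3.2** There are such runs that satisfy **(A3)** and **(A4)**, see Appendix A. Thus, Theorem 4.8 (b), (c) and the second assertion of Theorem 4.8 (a) in [12] do not hold as stated. The proof of (b) bounds the limit of the outer loop upper bounds by the limiting cost of the MILP solutions, and this step fails here. The example does not affect the results on the inner loop or on convergence of the lower bounds.

We show in Sect. 4 that a different outer loop solves $(\boldsymbol P^0)$. The next two instances admit no such remedy.

### 3.2 Arithmetic methods

For $T\ge2$, consider

$$
(\boldsymbol P^A_T)\qquad
\begin{aligned}
\min\quad& y\\
\text{s.t.}\quad& w_1=u_1^2,\\
&u_t=u_{t-1},\quad w_t=w_{t-1}^2,\qquad t=2,\dots,T,\\
&-y\le u_T+w_T-1\le y,
\end{aligned}
$$

with $u_t,w_t\in[0,1]$ and $y\in\{0,1\}$. The states are $(u_t,w_t)$ for $t<T$, and $u_T,w_T,y$ are local to stage $T$. Assumptions **(A1)** and **(A2)** hold.

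Let $N:=2^T$, and let $\alpha$ be the unique root in $[0,1]$ of

$$
p(s):=s^N+s-1.
$$

The choice $y=0$ is feasible if and only if $u_1=\alpha$. Hence $v=0$, and every other first-stage decision leads to cost 1.

We first bound what a single oracle call can produce.

**Lemma 3.3** *Consider an oracle call for a block of $k$ stages of $(\boldsymbol P^A_T)$, with coefficients in a field $K\subseteq\mathbb R$. The coordinates of the answer generate an extension of $K$ of degree at most $2^k$.*

*Proof* See Appendix B. □

This bound does not depend on the number of added variables and constraints. However, degrees multiply along a sequence of calls, so a method can reach numbers of arbitrarily high degree. The next lemma shows that it still misses $\alpha$.

**Lemma 3.4** *Let $\mathbb Q=K_0\subseteq K_1\subseteq\dots\subseteq K_r\subseteq\mathbb R$ be fields with $[K_j:K_{j-1}]\le N/2$ for all $j$. Then $\alpha\notin K_r$.*

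*Proof* By a theorem of Osada [20], the Galois group of $s^n-s-1$ over $\mathbb Q$ is the symmetric group $S_n$ for all $n\ge2$. Since $p(-s)=s^N-s-1$, the Galois group of $p$ is $S_N$.

Let $L\subseteq\mathbb C$ be the splitting field of $p$. We regard $G_j:=\mathrm{Gal}(LK_j/K_j)$ as a permutation group on the roots. Then $G_j\subseteq G_{j-1}$ and

$$
|G_{j-1}|=[LK_{j-1}:K_{j-1}]\le[LK_j:K_{j-1}]=|G_j|\,[K_j:K_{j-1}].
$$

So $G_j$ has index at most $N/2$ in $G_{j-1}$.

The alternating group $A_N$ has no proper subgroup of index $i\le N/2$. For $N=4$, this is the fact that $A_4$ has no subgroup of order 6. For $N\ge8$, the group $A_N$ is simple. Its action on the cosets would therefore embed it into $S_i$, which is too small.

If $A_N\subseteq G_{j-1}$, then $A_N\cap G_j$ has index at most $N/2$ in $A_N$, and so $A_N\subseteq G_j$. By induction, $A_N\subseteq G_r$. Thus, some automorphism fixes $K_r$ pointwise and moves $\alpha$. □

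**Theorem 3.5** *Let $T\ge2$ and $\{1,\dots,T\}\notin\mathcal I$.*

(a) *Every feasible solution of $(\boldsymbol P^A_T)$ computed by an arithmetic $\mathcal I$-method has cost $v+1$.*

(b) *There is an absolute constant $c$ with the following property. Let $D\ge2$ and $q\ge1$ satisfy $cq\log_2D\le T-1$. Then (a) remains true if the oracle also accepts every bounded mixed-integer polynomial problem which, once the integer variables are fixed, has degree at most $D$ and at most $q$ variables in nonlinear terms.*

*Proof* Let $K_j$ be the field generated by the first $j$ answers. All numbers computed before call $j+1$ belong to $K_j$. Every block in $\mathcal I$ has at most $T-1$ stages, so Lemma 3.3 gives $[K_j:K_{j-1}]\le N/2$. By Lemma 3.4, the method never computes $\alpha$. This proves (a). For (b), see Appendix C. □

By (b), even polynomial cuts of degree $2^{o(T)}$ in the stage problems do not help.

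**Remark 3.6** The root $\alpha$ is simple and lies in the interior of its box. Moreover, penalizing the copy constraints by $\sigma\|z_t-x_{t-1}\|$ is exact for every $\sigma>0$, because the cost is non-negative and $v=0$. So assuming an exact penalty for the MINLP does not remove the obstruction. This is consistent with [22], where ε-optimality refers to the regularized problem.

### 3.3 Black-box methods

Theorem 3.5 concerns writing down a solution. In the black-box model, even the optimal value cannot be determined, and convex constraints suffice to show this. For $T\ge2$ and convex 1-Lipschitz functions $\gamma_1,\gamma_2:[0,1]\to[0,1]$, consider

$$
(\boldsymbol P^B_T)\qquad
\begin{aligned}
\min\quad& y\\
\text{s.t.}\quad& \gamma_1(u_1)\le w_1,\\
&(u_t,w_t)=(u_{t-1},w_{t-1}),\qquad t=2,\dots,T,\\
&\gamma_2(u_T)\le1-w_T+y,
\end{aligned}
$$

with variables as in $(\boldsymbol P^A_T)$. Assumptions **(A1)** and **(A2)** hold. We have $v=0$ if $\min(\gamma_1+\gamma_2)\le1$, and $v=1$ otherwise.

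**Theorem 3.6** *If $\{1,\dots,T\}\notin\mathcal I$, then no black-box $\mathcal I$-method determines $v$ after finitely many queries on all instances $(\boldsymbol P^B_T)$. In particular, for $\varepsilon<1$, none always terminates with an ε-optimal solution.*

*Proof* Every query involves at most one function $\gamma_i$. If it involves one and returns a point or a value, we assign a *witness* $(a,b)$ of type $i$ to the answer:

- $(u_1,w_1)$ for a block containing stage 1;
- $(u_T,1-w_T+y)$ for a block containing stage $T$;
- the returned point for an epigraph query;
- $(a,\gamma_i(a))$ for an evaluation at $a$.

Increasing $\gamma_1$ and $\gamma_2$ only shrinks the feasible sets. Hence, all previous answers stay correct under such an increase, provided that $\gamma_i(a)\le b$ still holds for all witnesses of type $i$. This includes subgradients and reports of infeasibility.

We construct the instance while answering the queries. Along with $\gamma_1$ and $\gamma_2$, we maintain affine functions $h_1,h_2$ with $h_1+h_2\equiv1$ such that

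(i) every witness $(a,b)$ of type $i$ satisfies $b\ge\gamma_i(a)$ and $b>h_i(a)$;

(ii) there is a point at which both $\gamma_1<h_1$ and $\gamma_2<h_2$.

Initially, $\gamma_i\equiv0$ and $h_i\equiv1/2$. Queries involving neither function are answered without any change.

Suppose that query $j$ involves $\gamma_i$. By continuity, the inequalities in (ii) hold on a closed interval $J\subseteq[0,1]$ of length $\lambda>0$. Let $\mu>0$ be the least slack of the strict inequalities in (i), with $\mu=1$ if there are none. Choose $\eta>0$ with

$$
4\eta/\lambda<\min\{\mu,2^{-j-1}\}.
$$

Replace $\gamma_i$ by $\max\{\gamma_i,h_i-\eta\}$, which preserves (i) and the inequalities on $J$. Then answer the query correctly.

If the answer has a witness $(a,b)$, then $b\ge h_i(a)-\eta$. Let $a'$ be an endpoint of $J$ with $|a'-a|\ge\lambda/2$. Let $\Delta$ be the affine function with $\Delta(a')=0$ and $\Delta(a)=2\eta$. Its slope and its values on $[0,1]$ are at most $4\eta/\lambda$ in absolute value. Subtract $\Delta$ from $h_i$ and add it to $h_{3-i}$. Now (i) holds for the new witness by construction and for the old ones by the choice of $\eta$. Property (ii) holds at $a'$.

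Since $\sum_{j\ge1}2^{-j-1}=1/2$, the functions $h_i$ always have values in $(0,1)$ and slopes in $(-1/2,1/2)$. Therefore, the functions $\gamma_i$ remain convex and 1-Lipschitz with values in $[0,1]$, and so do their monotone limits.

If the method never stops, all answers are correct for the limit instance, on which it therefore runs forever. If it stops, all answers are correct for the current instance, which has $v=0$ by (ii). By (i), they are also correct for the functions $\max\{\gamma_i,h_i+\eta\}$, $i=1,2$, which are admissible for small $\eta>0$. The sum of these functions exceeds 1 everywhere, so that instance has $v=1$.

Finally, the cost of an ε-optimal solution equals $v$ if $\varepsilon<1$. □

## 4 Convergence results

### 4.1 An outer loop for one continuous state variable

Suppose that $d_t\le1$ for all $t<T$. For each such $t$, there is an injective affine map $s_t:X_t\to[0,1]$ with rational coefficients. It is obtained by giving the integer components rapidly increasing weights and rescaling. We set $s_0\equiv s_T\equiv0$ and make one more assumption.

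**(A6).** For all $t$ and all $a,b,c\in\mathbb R$, the set
$$
\{s_{t-1}(z):(z,x,y)\in M_t,\ f_t(x,y)\le c,\ a\le s_t(x)\le b\}
$$
has finitely many connected components.

For mixed-integer convex instances, this set is a finite union of convex sets. For polynomial instances, it is semialgebraic. In both cases **(A6)** holds. By [9], it also holds for data composed of polynomials, absolute values, sines and exponentials on bounded domains. This includes the valve-point functions in [12].

Let $G_\ell:=2^{-\ell}\mathbb Z\cap[-\ell,\ell]$. Algorithm 1 retains MILP relaxations for the lower bounds. For the upper bounds, it passes interval endpoints backward through the stages and then steers the forward pass into the resulting intervals.

---

**Algorithm 1** Outer loop with interval propagation

**Input:** Problem $(\boldsymbol P)$, tolerances $\varepsilon>\widehat\varepsilon\ge0$.

For $\ell=1,2,\dots$:

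1. *Lower bound.* Build a MILP relaxation whose feasible points violate the nonlinear constraints by at most $2^{-\ell}$. Compute a lower bound $\underline v^\ell$ within $\widehat\varepsilon$ of its optimal value.

2. *Backward pass.* Set $E_T:=\{0\}$. For $t=T,\dots,2$, let $E_{t-1}$ consist of the minima and maxima of all non-empty sets
$$
\{s_{t-1}(z):(z,x,y)\in M_t,\ f_t(x,y)\le c,\ s_t(x)\in[a,b],\ s_{t-1}(z)\in[r,r']\}\tag{1}
$$
with $a,b\in E_t$ and $c,r,r'\in G_\ell$.

3. *Forward pass.* Start with the empty partial solution. For $t=1,\dots,T$, for each stored partial solution of stages $1,\dots,t-1$ and for all $a,b\in E_t$, solve
$$
\min\{f_t(x,y):(x_{t-1},x,y)\in M_t,\ s_t(x)\in[a,b]\}.\tag{2}
$$
If (2) is feasible, store the extended partial solution.

4. *Stopping test.* If a complete solution has cost at most $\underline v^\ell+\varepsilon$, return it.

---

Each iteration is finite, and every nonlinear subproblem is a stage problem with additional linear constraints.

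**Lemma 4.1** *Under **(A6)**, for every $\eta>0$ and all sufficiently large $\ell$, the forward pass finds a feasible solution of cost at most $v+\eta$.*

*Proof* Fix an optimal solution with stage costs $f_t^*$. Choose dyadic numbers $c_t\in[f_t^*,f_t^*+\eta/T]$, and define $V_T:=\{0\}$ and

$$
V_{t-1}:=\{s_{t-1}(z):(z,x,y)\in M_t,\ f_t(x,y)\le c_t,\ s_t(x)\in V_t\}.
$$

The optimal solution shows that $V_0=\{0\}$. By compactness, **(A6)** and backward induction, each $V_t$ is a finite union of closed intervals. Let $\ell$ be so large that $G_\ell$ contains all $c_t$ and meets every gap between consecutive components of every $V_t$.

We claim that $E_t$ contains the endpoints of all components of $V_t$, for $t=T,\dots,1$. This is clear for $t=T$. Assume it for some $t\ge2$, and let $[e,e']$ be a component of $V_{t-1}$. There are $r,r'\in G_\ell$ with $[r,r']\cap V_{t-1}=[e,e']$. The value $e$ is attained by a point for which $s_t(x)$ lies in some component $[a,b]$ of $V_t$. For these $a,b,r,r'$ and $c=c_t$, the set (1) contains $e$ and is contained in $[e,e']$. Hence $e\in E_{t-1}$. The argument for $e'$ is the same.

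Now suppose that a stored partial solution satisfies $s_{t-1}(x_{t-1})\in V_{t-1}$, as the empty one does. Since $s_{t-1}$ is injective on $X_{t-1}$, there is a component $[a,b]$ of $V_t$ for which (2) has value at most $c_t$. By the claim, this problem is solved in the forward pass. Each of its optimal solutions satisfies $s_t(x_t)\in V_t$. By induction, we obtain a complete solution of cost at most $\sum_tc_t\le v+\eta$. □

**Theorem 4.2** *Let $d_t\le1$ for all $t<T$, and assume **(A1)**, **(A2)** and **(A6)**. If its stage problems are solved exactly, Algorithm 1 returns an ε-optimal solution after finitely many iterations, whichever optimal solutions are chosen.*

*Proof* By compactness and **(A1)**, every subsequence of optimal solutions of the relaxations has a cluster point that is feasible for $(\boldsymbol P)$. Their optimal values therefore converge to $v$. It follows that $\liminf_\ell\underline v^\ell\ge v-\widehat\varepsilon$. Lemma 4.1 with $\eta<\varepsilon-\widehat\varepsilon$ shows that the stopping test is eventually met. The output is ε-optimal because $\underline v^\ell\le v$. □

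Algorithm 1 serves to establish finiteness. We do not claim that it is efficient.

### 4.2 The admissible decompositions

Given $d_1,\dots,d_{T-1}$, split the horizon after every stage $t$ with $d_t\le1$. We call the resulting blocks *segments*. Combining the previous results gives our main theorem.

**Theorem 4.3** *Fix $T$, the numbers $d_1,\dots,d_{T-1}$ and a block system $\mathcal I$. For instances with these dimensions satisfying **(A1)** and **(A2)**, the following statements are equivalent.*

(a) *Every segment belongs to $\mathcal I$.*

(b) *Some arithmetic $\mathcal I$-method terminates with an ε-optimal solution for every polynomial instance and every rational $\varepsilon>0$.*

(c) *Some black-box $\mathcal I$-method terminates with an ε-optimal solution for every mixed-integer convex instance and every $\varepsilon>0$.*

*Proof* Assume (a) and merge each segment into one stage. The merged problem has at most one continuous state variable between stages, and it satisfies **(A6)**. Problems (1) and (2) are admissible queries in both models.

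The relaxations are obtained by interpolating the nonlinear functions on a fine grid and shifting the interpolants by a Lipschitz error bound. For polynomial instances this uses rational arithmetic only. For convex instances it uses finitely many function values. Both kinds of methods can solve MILPs, so Theorem 4.2 gives (b) and (c).

Conversely, let $S\notin\mathcal I$ be a segment. Then $|S|\ge2$, and every block in $\mathcal I$ meets $S$ in a proper sub-block. Place $(\boldsymbol P^A_{|S|})$ or $(\boldsymbol P^B_{|S|})$ on the stages of $S$, and fix all other variables to zero. Theorems 3.5 and 3.6 show that (b) and (c) fail. □

## 5 Complexity results

We now turn to lower bounds. To make our results independent of how cuts are generated, we only use the inequalities that the final approximations must satisfy.

**Definition 5.1** (Certificate) Functions $\mathfrak Q_t:X_{t-1}\to\mathbb R$, $t=2,\dots,T$, together with $\mathfrak Q_{T+1}\equiv0$, form a *certificate with gap $\varepsilon$* if

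$$
\mathfrak Q_t\le\mathcal T_t\mathfrak Q_{t+1}\quad(t=2,\dots,T),\qquad(\mathcal T_1\mathfrak Q_2)(0)\ge v-\varepsilon.
$$

Suppose that the costs are non-negative and the initial approximations are zero. A cut derived from a relaxed, regularized or dualized stage problem underestimates $\mathcal T_t$ applied to the current approximation. Since $\mathcal T_t$ is monotone, the maxima of zero and all cuts generated form a certificate as soon as the lower bound reaches $v-\varepsilon$. In particular, this applies to NC-NBD.

### 5.1 A doubly exponential lower bound

Let $m\ge1$, $k\ge2$ and $T=2m+1+k$. With all variables in $[0,1]$, consider

$$
(\boldsymbol P^C_{m,k})\qquad
\begin{aligned}
\min\quad&1-w_T\\
\text{s.t.}\quad&w_1=u_1^2,\\
&u_t=u_{t-1},\quad w_t=w_{t-1}^2,&&t=2,\dots,m,\\
&u_t=u_{t-1}^2,\quad w_t=w_{t-1},&&t=m+1,\dots,2m,\\
&w_t^2=(u_{t-1}-w_{t-1})^2,&&t=2m+1,\\
&w_t^2=w_{t-1},&&t=2m+2,\dots,T.
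\end{aligned}
$$

From stage 2 on, each stage has a unique feasible decision, which depends continuously on the incoming state. Hence **(A1)** and **(A2)** hold, and all value functions are continuous. In this section, let $N:=2^m$. Then

$$
Q_{m+1}(u,w)=1-|w-u^N|^{2^{-k}}.\tag{3}
$$

The states reachable at stage $m$ form the curve $\Gamma:=\{(u,u^N):u\in[0,1]\}$. So every feasible solution has cost $v=1$, and the only difficulty is to prove this. We set $\delta:=2^{-2^k}$.

**Lemma 5.2** *For every certificate with gap $1/2$, the set $S:=\{x\in[0,1]^2:\mathfrak Q_{m+1}(x)\ge1/2\}$ satisfies*

$$
\Gamma\subseteq S\subseteq\{(u,w):|w-u^N|\le\delta\}.
$$

*Proof* The first $m$ stages have no cost. Along every feasible trajectory, we therefore have $1/2\le\mathfrak Q_2(x_1)\le\dots\le\mathfrak Q_{m+1}(x_m)$. This gives the first inclusion. Backward induction yields $\mathfrak Q_{m+1}\le Q_{m+1}$, so the second follows from (3). □

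**Theorem 5.3** *Consider any certificate with gap $1/2$ for $(\boldsymbol P^C_{m,k})$.*

(a) *Let $m=1$. If $\mathfrak Q_2$ is the maximum of zero and $R$ quasi-concave functions, then $R\ge2^{2^{T-4}-1}$.*

(b) *Let $m=1$. Every mixed-binary convex extended formulation of the epigraph of $\mathfrak Q_2$ has at least $2^{T-4}-3$ binary variables.*

(c) *Let $k=3m$, so that $T=5m+1$. If $S$ is described within $[0,1]^2$ by a Boolean combination of $R$ polynomial inequalities of degree less than $2^m$, then $R\ge2^{2^m}/22$.*

*Proof* (a) Each $(a,a^2)\in\Gamma$ lies in the $1/2$-superlevel set of one of the $R$ functions. These sets are convex and contained in $S$. If one of them contains $(a,a^2)$ and $(b,b^2)$, then Lemma 5.2, applied to the midpoint, gives $(a-b)^2/4\le\delta$. Thus, $[0,1]$ is covered by $R$ sets of diameter at most $2\sqrt\delta$. We obtain $R\ge1/(2\sqrt\delta)$, and $k=T-3$ gives the stated bound.

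(b) For $a\in[1/2,1]$, the point $p_a:=(a,a^2-2\delta)$ lies in $[0,1]^2\setminus S$. Suppose that the epigraph points $(p_a,\mathfrak Q_2(p_a))$ and $(p_b,\mathfrak Q_2(p_b))$ are represented with the same binary vector. By convexity, $\mathfrak Q_2<1/2$ on the line segment between $p_a$ and $p_b$.

If $|a-b|\ge4\sqrt\delta$, then $w-u^2$ is negative at the ends of this line segment and positive at its midpoint. The line segment then meets $\Gamma\subseteq S$, a contradiction. Hence, at least $1/(8\sqrt\delta)=2^{2^{T-4}-3}$ different binary vectors occur.

(c) See Appendix D. □

The projected cuts of NC-NBD are concave [12, Sect. 3.3.5], and one cut is added per stage and inner iteration. So (a) bounds the total number of inner iterations, for all binary precisions, multipliers and refinement rules. Already for $T=10$, at least $2^{63}$ iterations are required.

Part (a) also covers reverse-norm cuts and augmented Lagrangian cuts with convex penalties. Part (b) rules out a compact MILP model of the cuts. Part (c) covers ReLU cuts and polynomial cuts, which need not be quasi-concave.

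For comparison, the decision procedure of [21] approximates the optimal value of the undecomposed problem to within $1/2$ in time $2^{O(T\log T)}$.

### 5.2 Matching upper bounds

Fix $\nu\in\mathbb N$. We call an instance *$\nu$-quadratic* if every stage has at most $\nu$ variables and $\nu$ constraints, all variables are binary or range over $[0,1]$, and the data have degree at most 2 and integer coefficients of absolute value at most $\nu$. The instances $(\boldsymbol P^C_{m,k})$ have this property for a fixed $\nu$.

**Theorem 5.4** *For $\nu$-quadratic instances satisfying **(A2)**, the following holds, with constants depending only on $\nu$.*

(a) *There is a certificate with gap $1/2$ in which each $\mathfrak Q_t$ is a maximum of $2^{2^{O(T)}}$ concave functions.*

(b) *If each state is a single variable, there is one in which each $\mathfrak Q_t$ is a maximum of $2^{O(T)}$ quasi-concave functions.*

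*Proof* See Appendix E. □

These are bounds on the size of certificates, and they do not describe the running time of a particular method.

## 6 Conclusion

Complete recourse and exact stage oracles are not enough for finite termination of nested decomposition. In both of our models, a guarantee for all instances allows splitting the horizon precisely where at most one continuous state variable is passed on. The step from one state variable to two also changes the worst-case number of cuts for quadratic problems, from at most exponential to doubly exponential in the horizon.

The scope of these results has two limits. First, the non-termination results concern exact feasibility, and they do not exclude finite termination with a feasibility tolerance. They also do not concern problems whose nonlinearities occur only in the objective, such as the test problems in [12], where the MILP solutions already provide feasible decisions.

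Second, the instances in Sect. 5 are ill-conditioned. Violating one constraint of $(\boldsymbol P^C_{1,k})$ by $\delta$ lowers the cost by $1/2$. In view of the polynomial bounds in [16,22], some such sensitivity is necessary. Consequently, a polynomial bound in the horizon for NC-NBD requires more than complete recourse and continuous value functions.

## A Verification of Remark 3.2

Relax $x^2$ by the maximum of its tangents at the midpoints of all intervals created so far by bisection. This is the relaxation obtained by shifting each linear interpolant down by its error and retaining earlier relaxations. Then $\widehat Q_2$ equals 0 on $[0,r]$ and 1 on $(r,1]$, for a rational $r\in(1/\sqrt2,3/4]$.

Take the regularization parameter $\sigma=2$. In the objective $-x+2|x-z|+\widehat Q_2(z)$, every point with $x\ne z$ is strictly improved by setting $x:=z$. So **(A3)** holds for all relaxations.

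A binary expansion with $K$ bits has the row vector of weights $B=(2^{i-1}/(2^K-1))_{i=1}^K$. Its largest entry $b=\|B\|_1$ exceeds $1/2$, and the other entries sum to less than $1/2$. With the multiplier bound $2b$ from [12, Lemma 3.8], the Lagrangian dual at a binary vector $\lambda$ is

$$
\max_{\|\pi\|_\infty\le2b}\ \min_{\zeta\in[0,1]^K}\ \widehat Q_2(B\zeta)+\pi^\top(\lambda-\zeta).
$$

Let $a:=B\lambda$. If $a\le r$, then $\pi=0$ is optimal.

If $a>r$, the leading bit of $\lambda$ is 1. Decreasing it by $(a-r)/b<1$ gives a point $\zeta$ with $B\zeta=r$. The dual value is therefore at most $2(a-r)$. This value is attained by $\pi=2B^\top$, because $\min_z\{\widehat Q_2(z)-2z\}=-2r$.

With these choices, every projected cut equals $0$ or $2(x-r)$. The multiplier of the projection constraint can be taken as $0$ or $2$, respectively, so **(A4)** holds. □

## B Proof of Lemma 3.3

Let $\xi^*$ be the answer, and fix the integer variables at their values in $\xi^*$. Then $\xi^*$ lexicographically minimizes the list consisting of the objective and all coordinates. If $k=0$, it is a vertex of a polytope defined over $K$, and we are done.

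Let $k\ge1$. Given the copy constraints within the block, the nonlinear constraints state that $k+1$ particular variables have the form

$$
\psi(s):=(s,s^2,s^4,\dots,s^{2^k}).
$$

Let $\Pi$ be the projection onto these variables. The feasible set is $\{\xi\in F:\Pi\xi\in\psi(\mathbb R)\}$ for a polytope $F$ defined over $K$. Write $\Pi\xi^*=\psi(s^*)$. Let $A$ be the affine space on which all linear constraints active at $\xi^*$ hold with equality. It is defined over $K$, and all its points near $\xi^*$ belong to $F$.

The map $\Pi$ is injective on $A$. Otherwise, there would be a small $h\ne0$ parallel to $A$ with $\Pi h=0$. Both points $\xi^*\pm h$ would be feasible, and one would be lexicographically better than $\xi^*$. Hence, $\Pi$ has an affine inverse $\Lambda:\Pi(A)\to A$ defined over $K$. All coordinates of $\xi^*=\Lambda\psi(s^*)$ lie in $K(s^*)$.

It remains to bound the degree of $s^*$. If $\Pi(A)\ne\mathbb R^{k+1}$, then $\Pi(A)$ lies in a hyperplane defined over $K$. Substituting $\psi(s)$ into its equation gives a non-zero polynomial over $K$ of degree at most $2^k$ that vanishes at $s^*$.

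If $\Pi(A)=\mathbb R^{k+1}$, then $\Lambda\psi(s)$ is feasible for all $s$ near $s^*$. Along this curve, the entries of the lexicographic list are polynomials over $K$ of degree at most $2^k$, and one of them is $s$ itself. The first non-constant entry has a local minimum at $s^*$. Its derivative is a non-zero polynomial of degree less than $2^k$ that vanishes at $s^*$. □

## C Proof of Theorem 3.5 (b)

We use the following form of quantifier elimination [5, Chap. 14]. There is an absolute constant $c$ such that eliminating $q\ge1$ existentially quantified variables from polynomial conditions of degree at most $D\ge2$ gives a quantifier-free formula whose polynomials have degree at most $D^{cq}$. Their coefficients lie in the ring generated by the input coefficients. The degree bound does not depend on the number of conditions.

Consider an additional oracle call with coefficients in $K$ and optimal value $\tau^*$. Fix the integer variables at their values in the answer. The set of all $\tau$ for which some feasible point has objective value at most $\tau$ is $[\tau^*,\infty)$.

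Variables that occur in no nonlinear term have constant coefficients. Fourier–Motzkin elimination removes them over $K$ without increasing the degree. Eliminating the at most $q$ remaining variables describes $[\tau^*,\infty)$ by polynomials in $K[\tau]$ of degree at most $D^{cq}\le2^{T-1}$. The boundary point $\tau^*$ is a root of a non-zero one among them.

Adjoin $\tau^*$ to $K$, add the constraint that the objective is at most $\tau^*$, and repeat the argument for each coordinate in lexicographic order. The answer then lies in a finite tower over $K$ whose steps have degree at most $2^{T-1}$. Lemma 3.4 applies as in part (a). □

## D Proof of Theorem 5.3 (c)

Discard zero polynomials, and scale each remaining polynomial $g$ so that its largest coefficient has absolute value 1. Let $n:=N(N-1)$. As $g$ has degree at most $N-1$, we have on $[0,1]^2$

$$
\Big|\frac{\partial g}{\partial w}\Big|\le\sum_{i+j\le N-1}j=\frac{n(N+1)}6\le\frac{n^2}4\le2^{n-1}.
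$$

For each $u\in[0,1]$, one of the points $(u,u^N\pm2\delta)$ lies in the unit square. By Lemma 5.2, it lies outside $S$, whereas $(u,u^N)\in S$. So one of the polynomials $g$ vanishes on the line segment between the two points. For this polynomial,

$$
|g(u,u^N)|\le\eta:=2^n\delta.
$$

Thus, the sets $E_g:=\{u\in[0,1]:|g(u,u^N)|\le\eta\}$ cover $[0,1]$.

We bound the measure $\mu$ of $E_g$ by a standard interpolation estimate of Remez type. The exponents $i+Nj$ with $0\le i<N$ are distinct. Hence, the univariate polynomial $g(u,u^N)$ has the same non-zero coefficients as $g$, and its degree is at most $n$.

If $\mu>0$, choose $u_0<\dots<u_n$ in the compact set $E_g$ such that $E_g\cap[0,u_i]$ has measure $i\mu/n$. Then $|u_i-u_j|\ge|i-j|\mu/n$. The coefficients of $\prod_{j\ne i}(u-u_j)$ are at most $2^n$ in absolute value. Applying Lagrange interpolation and considering the largest coefficient yields

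$$
1\le\eta\sum_{i=0}^n\frac{2^n}{(\mu/n)^n\,i!\,(n-i)!}=\frac{\eta\,(4n/\mu)^n}{n!}\le\eta\Big(\frac{4e}\mu\Big)^n.
$$

So $\mu\le8e\,\delta^{1/n}$. Since $\delta=2^{-N^3}$ and $n<N^2$, we obtain $\mu\le22\cdot2^{-N}$. At least $2^N/22$ sets $E_g$ are therefore needed to cover $[0,1]$. □

## E Proof of Theorem 5.4

Let $C=O(T)$ bound $\sum_t\max|f_t|$, and set $\eta:=1/(4T)$. Suppose that $(W_t)$ is a certificate with gap $1/4$, and that

$$
W_t-(T-t+1)\eta\le\mathfrak Q_t\le W_t-(T-t)\eta,\qquad t=2,\dots,T.\tag{4}
$$

Then $\mathcal T_t\mathfrak Q_{t+1}\ge\mathcal T_tW_{t+1}-(T-t)\eta$ for all $t$. The right-hand side is at least $\mathfrak Q_t$ for $t\ge2$, and at least $v-1/2$ for $t=1$. So $(\mathfrak Q_t)$ is a certificate with gap $1/2$, and it suffices to achieve (4).

(a) We use the quadratic case of [14, Theorem 1]. Let a set in $\mathbb R^n$, $n\ge2$, be defined by $r$ equations and weak inequalities. Suppose that these and a polynomial $g$ have degree at most 2 and integer coefficients of absolute value at most $H$. Then the minimum of $g$ on any compact connected component of the set is either zero or has absolute value at least

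$$
\big(2^{4+n/2}\max\{H,2n+2r\}\big)^{-n4^n}.
$$

Choose $c\in\frac14\mathbb Z$ with $v-1/4\le c<v$. Let $\Omega$ be the set of points of $M_1\times\dots\times M_T$ with total cost at most $c$, where binary variables are modeled by $y^2=y$. On this compact set, $g:=\sum_{t\ge2}\|z_t-x_{t-1}\|_2^2$ is positive, because $c<v$. As $n,r,H=O(T)$, we get $g\ge\delta_0^2$ on $\Omega$ for some $\delta_0=2^{-2^{O(T)}}$.

Set $\sigma:=(2C+1)/\delta_0$. As in [22], define the regularized value functions $W_{T+1}\equiv0$ and

$$
W_t(x_{t-1}):=\min\{f_t(x,y)+\sigma\|x_{t-1}-z\|_1+W_{t+1}(x):(z,x,y)\in M_t\}.
$$

They are $\sigma$-Lipschitz and satisfy $W_t\le\mathcal T_tW_{t+1}$. The number $(\mathcal T_1W_2)(0)$ is the least penalized cost on $M_1\times\dots\times M_T$. Points in $\Omega$ have penalized cost at least $-C+\sigma\delta_0>v$, and all other points have cost greater than $c$. Hence, $(W_t)$ is a certificate with gap $1/4$.

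Let $\mathfrak Q_t$ be the maximum of the reverse-norm cuts [1]

$$
x\mapsto W_t(a)-(T-t)\eta-\sigma\|x-a\|_1,
$$

where $a$ ranges over an $\eta/(2\sigma)$-net of $X_{t-1}$ in the 1-norm. Then (4) holds. The net can be chosen with $O((\sigma T)^\nu)=2^{2^{O(T)}}$ points.

(b) Take $W_t:=Q_t$. For any $c\in\mathbb R$, the set $\{x\in X_{t-1}:Q_t(x)\le c\}$ is a projection of a set defined by $O(T)$ quadratic conditions in $O(T)$ variables. Adding squared slack variables turns all of these conditions into equations. A real variety in $\mathbb R^n$ defined by quadratic equations has at most $2\cdot3^{n-1}$ connected components [18]. So the complement of this sublevel set in $[0,1]$ consists of $2^{O(T)}$ intervals.

For each $c\in\eta\mathbb Z\cap[-C-1,C]$ and each of these intervals $J$, take the function that equals $c-(T-t)\eta$ on $J$ and $-C-2$ elsewhere. It is quasi-concave, and on $X_{t-1}$ it is at most $Q_t-(T-t)\eta$.

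For every $x\in X_{t-1}$, one of the levels satisfies $Q_t(x)-\eta\le c<Q_t(x)$. The maximum of all these functions therefore satisfies (4). There are $O(T^2)$ levels, and hence $2^{O(T)}$ functions. □
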